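\documentclass[11pt,a4paper]{amsart}

\usepackage[margin=28mm]{geometry}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{enumerate}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cX}{\mathcal{X}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\capac}{cap}

\title[Optimal rate of the time-domain preconditioner]{The optimal worst-case convergence rate of the time-domain preconditioner for damped Helmholtz systems}
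\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Stolk's time-domain preconditioner approximates the solution of a discrete Helmholtz system $HU=F$ by $n$ leapfrog steps with a windowed time-harmonic forcing term. The known estimates for its error assume $\Im H=0$ and are algebraic in $n$. We treat all nonsingular complex symmetric $H$ with $\Im H\ge0$ that satisfy the stability conditions of the scheme. The matrices $\Re H$ and $\Im H$ need not commute. From a lower bound $\sigma$ for the smallest singular value of $H$ we construct an explicit monotone window for which the error decays exponentially in $n$, with constants independent of $H$ and of its size. For fixed computational frequency $\omega$ and time step $\Delta t$, the exponent per step is asymptotic to $\frac{2}{3\sqrt3}\sigma\omega^{-2}\tan(\omega\Delta t/2)$ as $\sigma\to0$. In the worst case over these matrices, the constant $\frac{2}{3\sqrt3}$ is optimal. No other window improves it, and neither does GMRES acceleration with a fixed monotone window of any length.
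\end{abstract}

\maketitle

\section{Introduction}

A wave field that is driven at a single frequency often settles into a time-harmonic state. This limiting-amplitude principle turns a time-stepping code into a Helmholtz solver with a small memory footprint. The cost of such a solver is proportional to the number of time steps, and this number depends on how the forcing is switched on. In this paper we determine the best worst-case number of steps for the time-domain preconditioner of Stolk \cite{Stolk}.

That method applies to linear systems
\begin{equation}\label{eq:system}
  HU=F,\qquad \Re H\text{ and }\Im H\text{ real symmetric},\qquad \Im H\ge0,
\end{equation}
in which $\Im H$ represents absorption, for instance in a damping layer. Given a computational frequency $\omega$ and a time step $\Delta t$, it uses a leapfrog recursion whose time-harmonic solutions satisfy (\ref{eq:system}) exactly. The recursion is run for $n$ steps, while the amplitude of the forcing term rises from $0$ to $1$ according to a window function $\chi$. The result is a linear map $S\approx H^{-1}$, which serves as a preconditioner for GMRES.

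We first recall what is known. For a smooth window and a stable recursion, $S\to H^{-1}$ as $n\to\infty$ \cite[Theorem~4]{Stolk}. The speed of convergence is estimated in \cite[Theorem~5]{Stolk} under the assumption $\Im H=0$. The bounds are algebraic in $n$. They imply that a fixed error reduction takes $O(1/\mathrm{gap})$ steps, where the gap is the distance from $0$ to the spectrum of $H$. The proof diagonalizes the recursion. This is not possible in general in the presence of a damping layer, since $\Re H$ and $\Im H$ then do not commute.

Other time-domain solvers include exact controllability \cite{BGP,GNTT} and WaveHoltz \cite{AGR}. The WaveHoltz iteration has been analysed for constant damping \cite{GAR}, for constant coefficients on $\RR^d$ \cite{RB}, and for general stable semi-discretizations \cite{RRA}. The bounds in \cite{RRA} contain the condition number of an eigenvector matrix, or an unspecified constant that depends on the discretization. Rates for the limiting-amplitude principle in the whole space are given in \cite{AGPP}. For Krylov methods applied directly to a matrix, GMRES bounds on a convex set with a disk removed were obtained in \cite{BC,CG}. Recently the matrix-vector complexity of normal systems whose spectrum avoids a sector was determined up to constant factors \cite{CEMMU}. We are not aware of a rate for $S$ when $\Im H\ne0$, or of a lower bound valid for all windows.

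We now describe our results. Put
\begin{equation}\label{eq:ab}
  \theta=\omega\Delta t\in(0,\pi),\qquad a=\omega^2,\qquad b=\omega^2\cot^2(\theta/2).
\end{equation}
We assume the stability conditions of \cite{Stolk}. For the central difference scheme they amount to $-aI\le\Re H<bI$, with no upper bound on $\Im H$. The backward difference scheme of \cite[section~6]{Stolk} is covered as well, under its own stability conditions. The role of the gap is taken by a number $\sigma$ with $\|H^{-1}\|\le1/\sigma$ and $0<\sigma\le\min(a,b)$. All norms are Euclidean. Let
\begin{equation}\label{eq:delta}
  \delta=\frac{\sigma}{\sqrt{ab}},\qquad
  \gamma=\frac{\delta}{1+\sigma/\min(a,b)},\qquad
  c_*=\frac{2}{3\sqrt3}=0.3849\ldots
\end{equation}

First, algebraic estimates remain true with damping. If $\chi$ equals $1$ near $0$ and its $r$-th derivative has bounded variation, then $\|I-SH\|\le C_{\chi,\theta}((\gamma n)^{-r}+n^{1-r})$ (Theorem~\ref{th:fixed}).

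Secondly, a window adapted to $n$, $\theta$ and $\gamma$ gives exponential convergence. For $n\ge7/\sin\theta$ we construct an explicit window, admissible in the sense of \cite{Stolk}, such that
\begin{equation}\label{eq:intro_upper}
  \|H^{-1}-S\|\le\frac{C}{\sigma}\,e^{-c_*\gamma n},\qquad
  \|I-SH\|\le\frac{C}{\sin\theta}\,e^{-c_*\gamma n},
\end{equation}
with an absolute constant $C$ (Theorem~\ref{th:upper}).

Thirdly, $c_*$ is the best possible constant as $\delta\to0$ with $\theta$ fixed (Theorem~\ref{th:lower}). For a single run this holds among all windows, even complex-valued ones. For monotone windows it also holds after Krylov acceleration, however the time steps are divided between the length $n$ of a run and the number $m$ of iterations. Consequently, after optimization over the admissible window and over $n$, the worst-case number of time steps that preconditioned GMRES needs to reach a relative residual $\varepsilon$ is
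\begin{equation}\label{eq:intro_cost}
  \Big(\frac{3\sqrt3}{2}+o(1)\Big)\frac{\sqrt{ab}}{\sigma}\,\log\frac1\varepsilon,
  \qquad \delta,\varepsilon\to0,\quad\theta\text{ fixed}.
\end{equation}
The worst case is taken over all matrices that satisfy our assumptions, and not only over discretized differential operators.

The upper bounds rest on an identity that expresses a Cayley transform of the time-step matrix through $H^{-1}$. Together with the Crouzeix--Palencia theorem \cite{CP}, it reduces the choice of the window to an approximation problem on the unit disk with a small disk removed. The conformal map and the Faber polynomials of such sets were studied by Beckermann and Crouzeix \cite{BC}, and we use their estimate. A monotone window requires a polynomial with nonnegative coefficients. To obtain one we adapt the contour argument from Stahl's proof of the BMV conjecture \cite{Stahl}, see also \cite{Eremenko}. For the lower bounds the main obstacle is that $S$ does not depend analytically on $H$, so that the Bernstein--Walsh inequality cannot be applied in the variable $H$.

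The paper is organized as follows. Section~\ref{sec:method} recalls the method and defines the new window. Section~\ref{sec:example} specializes the upper bound to a finite-difference matrix. The theorems are stated and proved in section~\ref{sec:analysis}, and section~\ref{sec:conclusion} contains some closing remarks. The estimate for the coefficients of the Faber polynomials is derived in an appendix.

\section{Method}\label{sec:method}

We write the two time integrators of \cite{Stolk} in a common form, recall the approximate solution operator, and then construct the window.

\subsection{The time discretizations}

Let $H$ be an $N\times N$ matrix as in (\ref{eq:system}), and set
\[
  z_0=e^{i\theta},\qquad h=\frac{4}{a+b}=\frac{2\sin\theta}{\sqrt{ab}},\qquad
  L=\frac{h}{\sin\theta}\Im H .
\]
In the notation of \cite{Stolk}, $h=\Delta t^2/\alpha$. Both frequency adapted leapfrog schemes have the form
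\begin{equation}\label{eq:recursion}
  K_0(u_{j+1}+2u_j+u_{j-1})+K_1(u_{j+1}-2u_j+u_{j-1})+2L(u_{j+1}-u_{j-1})=4hf_j ,
\end{equation}
where for central differences ($I_{\rm acd}$) and backward differences ($I_{\rm abd}$)
\begin{equation}\label{eq:schemes}
\begin{aligned}
  I_{\rm acd}:&\quad K_0=h(\Re H+aI), & K_1&=4I-K_0,\\
  I_{\rm abd}:&\quad K_0=h(\Re H+aI)-(1-\cos\theta)L,\quad & K_1&=4I-K_0-2L .
\end{aligned}
\end{equation}
In both cases the stability conditions of \cite{Stolk} read
\begin{equation}\label{eq:stability}
  K_0\ge0,\qquad K_1>0,\qquad L\ge0 ,
\end{equation}
and we have
\begin{equation}\label{eq:common}
  h\Re H=\cos^2(\tfrac\theta2)K_0-\sin^2(\tfrac\theta2)K_1,\qquad
  K_0+K_1\le4I\le K_0+K_1+2L .
\end{equation}
By the first identity, $u_j=z_0^jU$ and $f_j=z_0^jF$ satisfy (\ref{eq:recursion}) exactly when $HU=F$. From now on one of the two schemes is fixed. All results hold for either choice.

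\begin{definition}
For $0<\sigma\le\min(a,b)$, the class $\cH_\sigma$ consists of the invertible matrices $H$ as in (\ref{eq:system}), of any size, that satisfy (\ref{eq:stability}) and $\|H^{-1}\|\le1/\sigma$.
\end{definition}

Let $\mu=\max(\tan\frac\theta2,\cot\frac\theta2)=\sqrt{ab}/\min(a,b)$. Then $1/\delta\ge\mu$ and $\sin\theta=2/(\mu+\mu^{-1})$, so that
\begin{equation}\label{eq:gamma}
  \frac1\gamma=\frac1\delta+\mu,\qquad \gamma\le\frac1{2\mu}\le\frac{\sin\theta}{2}.
\end{equation}

\subsection{The approximate solution operator}

A window $\chi:\RR\to\RR$ is called \emph{admissible} if it is continuous, even and non-increasing on $[0,\infty)$, with $\chi(0)=1$ and $\chi=0$ on $[1,\infty)$.

\begin{definition}[\cite{Stolk}]\label{def:S}
Let $n\ge1$ and $\chi_j=\chi(j/n)$. For $F\in\CC^N$, solve (\ref{eq:recursion}) with $u_{-1}=u_0=0$ and $f_j=\chi_{n-j}z_0^jF$, $0\le j<n$. Then $SF:=z_0^{-n}u_n$.
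\end{definition}

This is the operator $S_T^{\rm acd}$ or $S_T^{\rm abd}$ of \cite{Stolk}, for $T=n\theta/(2\pi)$ periods. Let $G_jF$ be the value of $u_j$ produced by the impulse $f_0=F$, $f_1=f_2=\dots=0$. Then
\begin{equation}\label{eq:S}
  S=\sum_{j=1}^n\chi_jz_0^{-j}G_j .
\end{equation}
This formula makes sense for arbitrary complex numbers $\chi_1,\dots,\chi_n$. For large $|z|$,
\[
  \sum_{j\ge1}G_jz^{-j}=4hz\big[(z+1)^2K_0+(z-1)^2K_1+2(z^2-1)L\big]^{-1}.
\]
Hence $S$ is complex symmetric, and $\|I-HS\|=\|I-SH\|$.

With an admissible window we associate the \emph{window polynomial}
\begin{equation}\label{eq:P}
  P(\zeta)=\sum_{j=0}^{n-1}w_j\zeta^j,\qquad w_j=\chi_j-\chi_{j+1}.
\end{equation}
It has nonnegative coefficients and $P(1)=1$. Conversely, every polynomial of degree less than $n$ with these two properties comes from a $C^\infty$ admissible window. To see this, interpolate the values $\chi_j=\sum_{l\ge j}w_l$ by smooth monotone steps.

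\subsection{Choice of the window}\label{subsec:window}

For $0<\gamma\le\frac12$ put $\beta=\gamma/2$ and
\[
  E_\gamma=\{\zeta\in\CC:\ |\zeta|\le1,\ |1+\zeta|\le\cot\beta\,|1-\zeta|\}.
\]
This is the closed unit disk with an open disk containing $1$ removed. The two circles meet at right angles at $e^{\pm i\gamma}$, and the concave arc of $\partial E_\gamma$ has opening angle $\pi-2\gamma$. On $E_\gamma$ we have $|1-\zeta|\ge\beta(2-|1-\zeta|)$, and therefore
\begin{equation}\label{eq:dist}
  |1-\zeta|\ge\frac{\gamma}{1+\gamma/2}\ge\frac45\gamma,\qquad\zeta\in E_\gamma .
\end{equation}

Define
\begin{equation}\label{eq:param}
  \zeta(\tau)=\frac{\sin(\tau+\beta)}{\sin(\tau-\beta)},\qquad
  \Psi(\tau)=\frac{\sin\frac23(\tau+\beta)}{\sin\frac23(\tau-\beta)} .
\end{equation}
Equivalently,
\begin{equation}\label{eq:cayley_param}
  \frac{1+\zeta}{1-\zeta}=-\cot\beta\,\tan\tau,\qquad
  \frac{1+\Psi}{1-\Psi}=-\cot\tfrac{2\beta}3\,\tan\tfrac{2\tau}3 .
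\end{equation}
Thus $\zeta$ and $\Psi$ map the strip $0<\Re\tau<\frac{3\pi}4$ conformally onto the complements, in the Riemann sphere, of $E_\gamma$ and of the closed unit disk. Both have a pole with positive residue at $\tau=\beta$. So $\Phi(\zeta(\tau))=\Psi(\tau)$ defines the normalized exterior conformal map $\Phi$ of $E_\gamma$, cf.\ \cite[Corollary~6]{BC}. We will use that
\begin{equation}\label{eq:logPsi}
  \log\Psi(\tau)=\frac23\int_{-\beta}^{\beta}\cot\tfrac23(\tau+x)\,dx
\end{equation}
whenever the integrand has no pole on the interval. The point $\zeta=1$ corresponds to $\tau=\pi/2$. Since $\cot$ is convex on $(0,\pi/2)$,
\begin{equation}\label{eq:Phi1}
  \log\Phi(1)\ge\tfrac23\gamma\cot\tfrac\pi3=c_*\gamma .
\end{equation}
The Faber polynomial $\cF_\nu(\zeta)=\sum_{j=0}^\nu\varphi_j\zeta^j$ is the polynomial part of the Laurent series of $\Phi^\nu$ at infinity. Its coefficients are real, and $\varphi_\nu>0$.

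We also need a short averaging polynomial that vanishes at $\pm\bar z_0$. Let $\vartheta=\min(\theta,\pi-\theta)$ and $\ell=\lceil\pi/(2\vartheta)\rceil$. The arc of the unit circle from $e^{2i(\ell-1)\vartheta}$ to $e^{2i\ell\vartheta}$ contains $-1$ and has length at most $\pi$, so its chord meets $[-1,0]$. Hence $0$ is a convex combination of $1$ and the two endpoints. In other words, there are $\pi_0,\pi_1,\pi_2\ge0$ with sum $1$ such that
\begin{equation}\label{eq:Pi}
  \Pi(\zeta)=\pi_0+\pi_1\zeta^{2\ell-2}+\pi_2\zeta^{2\ell}
  \qquad\text{satisfies}\qquad\Pi(\pm\bar z_0)=0 .
\end{equation}
If the number $n_{\rm P}=2\pi/\theta$ of steps per period is a multiple of $4$, one can take $\Pi=\frac12(1+\zeta^{n_{\rm P}/2})$. In general $\ell<3/\sin\theta$, and so $2\ell+1<7/\sin\theta$.

\begin{definition}\label{def:window}
Let $n\ge7/\sin\theta$ and $\nu=n-1-2\ell\ge1$, and let $\gamma$ be as in (\ref{eq:delta}). Put
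\[
  \widetilde Q(\zeta)=\sum_{j=0}^\nu\max(\varphi_j+\gamma,0)\,\zeta^j,\qquad
  Q=\widetilde Q/\widetilde Q(1).
\]
A \emph{Faber window} is an admissible window whose window polynomial is $P=\Pi Q$.
\end{definition}

The samples $\chi_j$ of this window are computed from $n$, $\theta$ and $\gamma$ alone. The cost of a time step is the same as for any other window.

\section{Example}\label{sec:example}

Consider the five-point discretization of $-\Delta-k^2(1-i\tilde R/\pi)$ on a rectangle, with Dirichlet conditions and mesh width $\Delta x$, as in \cite[section~3]{Stolk}. The wavenumber $0<k\le k_{\max}$ and the damping $\tilde R\ge0$ are arbitrary grid functions. Then $\Im H$ is diagonal, and $-k_{\max}^2I\le\Re H<8\Delta x^{-2}I$. So $I_{\rm acd}$ is explicit and stable for
\[
  \omega=k_{\max},\qquad\tan(\theta/2)=k_{\max}\Delta x/\sqrt8 .
\]
Suppose that $k_{\max}\Delta x\le\sqrt8$ and $\|H^{-1}\|\le1/\sigma$, with $\sigma\le k_{\max}^2$. For $0<\varepsilon<1$, Theorem~\ref{th:upper} below shows that a Faber window gives $\|H^{-1}-S\|\le\varepsilon/\sigma$ as soon as
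\[
  n\ge3\sqrt6\;\frac{k_{\max}}{\Delta x}\Big(\frac1\sigma+\frac1{k_{\max}^2}\Big)\log\frac{1400}{\varepsilon}.
\]
The location and strength of the damping, and any resonances of the medium, enter only through $\sigma$. For fixed $\sigma$ and $k_{\max}$ this number grows like $\Delta x^{-1}$, whereas $\|H\|/\sigma$ grows at least like $\Delta x^{-2}$.

\section{Analysis}\label{sec:analysis}

We first express the error through a contraction on $\CC^{2N}$, and bound polynomials of this contraction by their maximum on $E_\gamma$. The upper bounds follow in subsection~\ref{subsec:speed} and the lower bounds in subsection~\ref{subsec:lower}. In the first three subsections, $H\in\cH_\sigma$ and $HU=F$.

\subsection{The error and the first order form}

Let $v_j$ be the solution of (\ref{eq:recursion}) with $f_j=0$, $v_{-1}=\bar z_0U$ and $v_0=U$. Define a linear map $\cE$ from polynomials to $\CC^N$ by $\cE(\zeta^j)=z_0^{-j}v_j$.

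\begin{lemma}\label{lem:error}
For an admissible window with window polynomial $P$ we have $U-SF=\cE(P)$.
\end{lemma}

\begin{proof}
The sequence $z_0^jU-v_j$ solves (\ref{eq:recursion}) with $f_j=z_0^jF$ and zero initial data. Hence $U-z_0^{-j}v_j=\sum_{l=1}^jz_0^{-l}G_lF$. Multiply by $w_j$, sum over $j$, and compare with (\ref{eq:S}).
\end{proof}

We choose coordinates in which the discrete energy of \cite[section~4.1]{Stolk} is the squared Euclidean norm. They can be used also when $K_0$ is singular. Set
\[
  y_j=\begin{bmatrix}K_0^{1/2}(v_j+v_{j-1})\\ K_1^{1/2}(v_j-v_{j-1})\end{bmatrix},\qquad
  \cK=\begin{bmatrix}K_0^{1/2}\\K_1^{1/2}\end{bmatrix},\qquad
  \Sigma=\begin{bmatrix}I&0\\0&-I\end{bmatrix},
\]
and
\begin{equation}\label{eq:Xi}
  D=-2(\cK^*\cK+2L)^{-1}\cK^*\Sigma,\qquad \Xi=\Sigma+\cK D,\qquad Z=\bar z_0\Xi .
\end{equation}

\begin{lemma}\label{lem:first_order}
We have $\|D\|\le1$ and $\|\Xi\|\le1$. For every polynomial $q$,
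\begin{equation}\label{eq:E_of_q}
  \cE\big((z_0^2\zeta^2-1)q\big)=D\,\Xi\,q(Z)\,y_0 .
\end{equation}
\end{lemma}

\begin{proof}
By (\ref{eq:common}), $\|\cK\|\le2$ and $\cK^*\cK+2L\ge4I$, so $\|D\|\le1$. Let $y\in\CC^{2N}$ and $d=Dy$. Then $\Xi y-\Sigma y=\cK d$ and $\cK^*(\Xi y+\Sigma y)=-2Ld$. It follows that
\[
  \|\Xi y\|^2-\|y\|^2=\Re\langle\Xi y-\Sigma y,\Xi y+\Sigma y\rangle=-2\langle Ld,d\rangle\le0 .
\]
Next let $d_j=v_{j+1}-v_{j-1}$. By definition $y_{j+1}=\Sigma y_j+\cK d_j$, and the recursion states that $\cK^*(y_{j+1}+\Sigma y_j)+2Ld_j=0$. Thus $d_j=Dy_j$ and $y_{j+1}=\Xi y_j$. For $q=\zeta^j$ the left-hand side of (\ref{eq:E_of_q}) equals $z_0^{-j}d_{j+1}=D\Xi Z^jy_0$. The general case follows by linearity.
\end{proof}

\subsection{Reduction to a scalar problem}

The next proposition transfers the bound for $H^{-1}$ to the time-step matrix. It loses no constant factor for small $\delta$, which is essential for the sharp exponent. Let
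\[
  R=(z_0I-\Sigma)^{-1},\qquad M=R\cK,\qquad
  J=(z_0I+\Sigma)R=\diag\big(-i\cot(\tfrac\theta2)I,\ i\tan(\tfrac\theta2)I\big).
\]

\begin{proposition}\label{prop:cayley}
The matrix $I-Z$ is invertible, and $\cA=(I+Z)(I-Z)^{-1}$ satisfies
\begin{equation}\label{eq:A}
  \cA=J+i\sqrt{ab}\,MH^{-1}M^*,\qquad\|\cA\|\le\cot(\gamma/2).
\end{equation}
Moreover,
\begin{equation}\label{eq:y0}
  \|y_0\|\le4\min\big(\|U\|,\ \sigma^{-1}\sin\theta\,\|F\|\big).
\end{equation}
\end{proposition}

\begin{proof}
Let $x=(z_0I-\Xi)y$ and $d=Dy$, so that $y=Rx+Md$. We insert this in the definition of $D$ and use $I+2\Sigma R=J$ and $\Sigma R=-\bar z_0R^*$. This gives
\[
  (\cK^*J\cK+2L)\,d=2\bar z_0M^*x .
\]
By (\ref{eq:common}) the matrix on the left equals $-2ihH/\sin\theta=-4iH/\sqrt{ab}$. Hence
\[
  y=Rx+\tfrac i2\bar z_0\sqrt{ab}\,MH^{-1}M^*x .
\]
In particular $z_0I-\Xi$ is injective. Since $\cA=2z_0(z_0I-\Xi)^{-1}-I$ and $2z_0R-I=J$, the identity in (\ref{eq:A}) follows.

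To estimate the norm, put $\eta=\frac12(a^{-1}-b^{-1})$. From (\ref{eq:common}), $ha=4\sin^2\frac\theta2$ and $hb=4\cos^2\frac\theta2$ we obtain
\[
  M^*M=\frac{K_0}{4\sin^2\frac\theta2}+\frac{K_1}{4\cos^2\frac\theta2}
  =\tfrac12(K_0+K_1)+2\eta\Re H\le2I+2\eta\Re H .
\]
If $Hu=f$ or $H^*u=f$, then $\langle(\Re H)u,u\rangle=\Re\langle f,u\rangle$, and therefore
\begin{equation}\label{eq:garding}
  \|Mu\|^2\le2\|u\|^2+2|\eta|\,|\langle f,u\rangle| .
\end{equation}
A first consequence is
\begin{equation}\label{eq:one_sided}
  \max\big(\|MH^{-1}\|^2,\|H^{-1}M^*\|^2\big)\le2\sigma^{-1}(\sigma^{-1}+|\eta|)\le3\sigma^{-2}.
\end{equation}
Now apply (\ref{eq:garding}) with $f=M^*x$, $\|x\|=1$ and $u=H^{-1}f$. For $\rho=\|Mu\|$ this gives $\rho^2\le4\sigma^{-1}(\sigma^{-1}+|\eta|)+2|\eta|\rho$, and hence $\rho\le2(\sigma^{-1}+|\eta|)$. We have $\|J\|=\mu$ and $2|\eta|\sqrt{ab}=\mu-\mu^{-1}$. With (\ref{eq:gamma}) we conclude that
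\[
  \|\cA\|\le\frac2\delta+2\mu-\frac1\mu=\frac2\gamma-\frac1\mu\le\frac2\gamma-\frac\gamma4\le\cot\frac\gamma2 .
\]

Finally, the components of $y_0$ are $(1+\bar z_0)K_0^{1/2}U$ and $(1-\bar z_0)K_1^{1/2}U$. So $\|y_0\|\le2\|\cK U\|\le4\|U\|$. They also show that $y_0=2i\sin\theta\,MH^{-1}F$, and (\ref{eq:one_sided}) gives the second bound in (\ref{eq:y0}).
\end{proof}

The Crouzeix--Palencia theorem \cite{CP} states that $\|f(\cA)\|$ is at most $1+\sqrt2$ times the maximum of $|f|$ on the numerical range of $\cA$, for any matrix $\cA$ and any $f$ holomorphic near that set. The recent reduction of this factor to $2$ in \cite{LS} would only change our prefactors.

\begin{proposition}\label{prop:reduction}
For every polynomial $q$,
\[
  \big\|\cE\big((z_0^2\zeta^2-1)q\big)\big\|\le(1+\sqrt2)\,\|y_0\|\max_{E_\gamma}|q| .
\]
\end{proposition}

\begin{proof}
For $x=(I-Z)y$ we have $\Re\langle\cA x,x\rangle=\|y\|^2-\|Zy\|^2\ge0$. By (\ref{eq:A}), the numerical range of $\cA$ thus lies in the half-disk $\{s:\Re s\ge0,\ |s|\le\cot\beta\}$. The map $s\mapsto(s-1)/(s+1)$ takes this half-disk onto $E_\gamma$, and it takes $\cA$ to $Z$. Hence $\|q(Z)\|\le(1+\sqrt2)\max_{E_\gamma}|q|$, and Lemma~\ref{lem:first_order} completes the proof.
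\end{proof}

\subsection{Speed of convergence}\label{subsec:speed}

We begin with windows that do not depend on $n$. Let $\chi_+$ be equal to $1$ on $(-\infty,0]$ and to $\chi$ on $[0,\infty)$. For an integer $r\ge1$, we say that $\chi$ has \emph{order $r$} if the distributional derivative $\chi_+^{(r)}$ is a function of bounded variation. The sine-squared window used in \cite{Stolk} has order $2$. A $C^\infty$ admissible window that equals $1$ near $0$ has every order.

\begin{theorem}\label{th:fixed}
Let $\chi$ be an admissible window of order $r\ge1$. There is a constant $C$, depending only on $\chi$, $r$ and $\theta$, such that for all $0<\sigma\le\min(a,b)$, $H\in\cH_\sigma$ and $n\ge1$,
\[
  \|I-SH\|\le C\big((\gamma n)^{-r}+n^{1-r}\big).
\]
\end{theorem}

\begin{proof}
The polynomial $(1-\zeta)^rP$ has degree less than $n+r$. Up to sign, its coefficients are the differences of order $r+1$ of $\chi_+$ with step $1/n$. These equal $n^{-r}\int B_r(nx-j)\,d\chi_+^{(r)}(x)$, $j\in\mathbb Z$, where $B_r\ge0$ is the cardinal B-spline of degree $r$. The integer translates of $B_r$ sum to $1$, so the absolute values of the coefficients sum to at most $Cn^{-r}$. Consequently
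\begin{equation}\label{eq:P_decay}
  |P(\zeta)|\le C(n|1-\zeta|)^{-r}\quad\text{for }|\zeta|\le1,
\end{equation}
and $|P'(\zeta)|\le Cn^{1-r}$ if in addition $|1-\zeta|\ge\frac12\sin\theta$.

Let $\zeta_\pm=\pm\bar z_0$, so that $|1-\zeta_\pm|\ge\sin\theta$, and put $q_\pm=(P-P(\zeta_\pm))/(\zeta-\zeta_\pm)$. Let $\zeta\in E_\gamma$. If $|\zeta-\zeta_\pm|\le\frac12\sin\theta$, the bound for $P'$ gives $|q_\pm(\zeta)|\le Cn^{1-r}$. Otherwise (\ref{eq:dist}) and (\ref{eq:P_decay}) give $|q_\pm(\zeta)|\le C(\gamma n)^{-r}$. Division with remainder yields
\[
  P=(z_0^2\zeta^2-1)\,\frac{q_+-q_-}{2z_0}+\alpha_0+\alpha_1\zeta,\qquad
  |\alpha_0|,|\alpha_1|\le\max|P(\zeta_\pm)|\le Cn^{-r}.
\]
We have $\|\cE(1)\|=\|U\|$ and $\|\cE(\zeta)\|=\|v_{-1}+Dy_0\|\le5\|U\|$. The theorem now follows from Lemma~\ref{lem:error}, Proposition~\ref{prop:reduction} and (\ref{eq:y0}).
\end{proof}

We turn to the Faber window. Suppose that a Jordan domain $E$ is obtained by removing an open disk from a compact convex set, and that its concave arc has opening angle $\omega_0$. Then $|\cF_\nu-\Phi^\nu|\le1+\omega_0/\pi$ on $\partial E$; see the proofs of Lemma~1 and Theorem~2 in \cite{BC}, which build on \cite{KP}. For $E_\gamma$ we have $\omega_0<\pi$. By the maximum principle and (\ref{eq:Phi1}),
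\begin{equation}\label{eq:faber}
  \max_{E_\gamma}|\cF_\nu|\le3,\qquad\cF_\nu(1)\ge e^{c_*\gamma\nu}-2 .
\end{equation}

\begin{lemma}\label{lem:Q}
The polynomial $Q$ of Definition~\ref{def:window} satisfies $\max_{E_\gamma}|Q|\le12e^{-c_*\gamma\nu}$.
\end{lemma}

\begin{proof}
Write
\[
  \widetilde Q(\zeta)=\cF_\nu(\zeta)+\gamma\sum_{j=0}^\nu\zeta^j+\sum_{j=0}^\nu\max(-\varphi_j-\gamma,0)\,\zeta^j .
\]
On $E_\gamma$ the first term has modulus at most $3$. The second has modulus at most $2\gamma/|1-\zeta|\le\frac52$, by (\ref{eq:dist}). The third has modulus at most $4$, by Proposition~\ref{prop:coefficients} in the appendix. So $|\widetilde Q|\le10$ on $E_\gamma$. Also $\widetilde Q(1)\ge\cF_\nu(1)\ge x-2$, where $x=e^{c_*\gamma\nu}$. If $x\ge12$, then $|Q|\le10/(x-2)\le12/x$ on $E_\gamma$. If $x<12$, we use that $|Q|\le Q(1)=1$ on the unit disk.
\end{proof}

\begin{theorem}\label{th:upper}
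Let $0<\sigma\le\min(a,b)$ and $n\ge7/\sin\theta$, and let $S$ be defined with a Faber window. Then for all $H\in\cH_\sigma$,
\[
  \|H^{-1}-S\|\le\frac{1400}{\sigma}\,e^{-c_*\gamma n},\qquad
  \|I-SH\|=\|I-HS\|\le\frac{1400}{\sin\theta}\,e^{-c_*\gamma n}.
\]
\end{theorem}

\begin{proof}
By (\ref{eq:Pi}), $\Pi=\Pi-\Pi(\bar z_0)$ is a convex combination of polynomials $\zeta^{2l}-z_0^{-2l}$ with $0\le l\le\ell$. Hence $\Pi/(z_0^2\zeta^2-1)$ is a polynomial of modulus at most $\ell<3/\sin\theta$ on the unit disk. By (\ref{eq:gamma}), $\gamma(n-\nu)=\gamma(2\ell+1)\le\frac72$, and $e^{7c_*/2}<4$. Lemma~\ref{lem:error}, Proposition~\ref{prop:reduction} and Lemma~\ref{lem:Q} therefore give
\[
  \|U-SF\|\le(1+\sqrt2)\cdot\frac3{\sin\theta}\cdot48\,e^{-c_*\gamma n}\|y_0\|
  \le\frac{350}{\sin\theta}\,e^{-c_*\gamma n}\|y_0\| .
\]
The two bounds in (\ref{eq:y0}) yield the two estimates.
\end{proof}

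\subsection{Lower bounds}\label{subsec:lower}

Let $\mathcal P_m$ be the set of complex polynomials $p$ of degree at most $m$ with $p(0)=1$. Consider a Krylov method with preconditioner $S$ and initial guess $0$. After $m$ applications of $S$, that is after $nm$ time steps, its iterate lies in the span of $(SH)^jSF$, $0\le j<m$. This holds for left and for right preconditioning, with or without restarts. The error is then $p(SH)U$ and the residual is $p(HS)F$, for some $p\in\mathcal P_m$.

\begin{theorem}\label{th:lower}
Let $\theta\in(0,\pi)$ and $c>c_*$. There are $\delta_0,c_0>0$, depending only on $\theta$ and $c$, such that the following holds for $\delta\le\delta_0$ and all $n\ge1$, with $S$ given by (\ref{eq:S}).
\begin{enumerate}[(i)]
\item For all $\chi_1,\dots,\chi_n\in\CC$ there is a $1\times1$ matrix $H\in\cH_\sigma$ with $|1-SH|\ge c_0e^{-c\delta n}$.
\item Let $\chi_1\ge\dots\ge\chi_n\ge0$, as is the case for every admissible window. For each $m\ge1$ there are a diagonal matrix $H\in\cH_\sigma$ and a vector $x\ne0$ such that
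\[
  \|p(SH)x\|=\|p(HS)x\|\ge e^{-c\delta nm}\|x\|\qquad\text{for all }p\in\mathcal P_m .
\]
\end{enumerate}
\end{theorem}

The rest of this subsection contains the proof. We parametrize scalar problems by the roots $\xi,\bar\xi$ of the recursion. For $|\xi|\le1$, $\xi\ne-1$, put
\[
  K_0=\kappa|1-\xi|^2,\qquad K_1=\kappa|1+\xi|^2,\qquad L=\kappa(1-|\xi|^2),
\]
where $\kappa=2/(1+|\xi|^2)$ for $I_{\rm acd}$ and $\kappa=1$ for $I_{\rm abd}$. These numbers satisfy (\ref{eq:stability}) and the relation for $K_1$ in (\ref{eq:schemes}), so they come from a scalar $H(\xi)$. The recursion becomes $\kappa(u_{j+1}-(\xi+\bar\xi)u_j+|\xi|^2u_{j-1})=hf_j$. Hence
\[
  H(\xi)=\frac\kappa h\,\frac{(z_0-\xi)(z_0-\bar\xi)}{z_0},\qquad
  G_j=\frac h\kappa\,\frac{\xi^j-\bar\xi^j}{\xi-\bar\xi}.
\]
Since $\kappa\ge1$ and $h\sigma=2\delta\sin\theta$, we have $H(\xi)\in\cH_\sigma$ for every $\xi\neq-1$ in
\[
  \cX=\{\xi:\ |\xi|\le1,\ |\xi-z_0|\,|\xi-\bar z_0|\ge2\delta\sin\theta\}.
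\]
For this scalar problem $SH=\lambda(\xi,\bar\xi)$, where $\lambda$ is the symmetric polynomial
\begin{equation}\label{eq:lambda}
  \lambda(\xi_1,\xi_2)=\frac{(z_0-\xi_1)(z_0-\xi_2)}{z_0}\cdot
  \frac{W(\xi_1/z_0)-W(\xi_2/z_0)}{\xi_1-\xi_2},\qquad
  W(\zeta)=\sum_{j=1}^n\chi_j\zeta^j .
\end{equation}

We also need the limit of $\Phi$ near $\zeta=1$. The function $\cot$ maps the strip $0<\Re\tau<\frac{3\pi}4$ conformally onto $\cG=\{\Re s>0\}\cup\{|s|<1\}$. Define $g$ on $\cG$ by $g(\cot\tau)=\frac23\cot\frac{2\tau}3$. Then
\begin{equation}\label{eq:g}
  \Re g>0,\qquad g(s)-s\text{ is bounded on }\cG,\qquad g(0)=c_* .
\end{equation}

The first lemma gives part (i). It will also give part (ii) when $\delta n$ is large.

\begin{lemma}\label{lem:long}
Let $c>c_*$. There are $\delta_0,c_0>0$, depending only on $\theta$ and $c$, with the following property. For $\delta\le\delta_0$ there is a compact connected set $\cX'\subset\cX\setminus\{-1\}$ such that, for all $n$ and all $\chi_1,\dots,\chi_n\in\CC$,
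\[
  e_{\max}:=\max_{\xi\in\cX'}|1-\lambda(\xi,\bar\xi)|\ge c_0e^{-c\delta n}.
\]
\end{lemma}

\begin{proof}
Choose $t\in(0,\frac14)$ so small that $(1+4t)g(t')<c$, where $t'=t/((1-t)(1+4t))$. In this proof we use subsection~\ref{subsec:window} with $\gamma$ replaced by $\gamma'=(1+4t)\delta$, and $\delta$ is small in terms of $t$, $c$ and $\theta$. Put
\[
  \xi(\zeta)=z_0\big(1-t\delta-(1-t)(1-\zeta)\big),
\]
and let $\cX'$ be the closed $t\delta$-neighborhood of $\xi(E_{\gamma'})$.

For $\zeta\in E_{\gamma'}$ we have $|\xi(\zeta)|\le1-t\delta$. Since $\Re(1-\zeta)\ge0$ and $(1-t)(1+4t)>1+2t$, (\ref{eq:dist}) gives $|\xi(\zeta)-z_0|\ge(1-t)|1-\zeta|\ge(1+2t)\delta$. So $|\xi|\le1$ and $|\xi-z_0|\ge(1+t)\delta$ on $\cX'$. Moreover, $\cX'$ lies within distance $2t\delta$ of the disk $|\xi-tz_0|\le1-t$, which meets the unit circle only at $z_0$. It therefore stays a fixed distance away from $\bar z_0$ and from $-1$. Considering the cases $|\xi-z_0|\le\sqrt\delta$ and $|\xi-z_0|>\sqrt\delta$ separately, we find that $\cX'\subset\cX\setminus\{-1\}$.

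Let $f(\xi)=z_0/(z_0-\xi)-W(\xi/z_0)$. By (\ref{eq:lambda}),
\[
  f(\xi)-f(\bar\xi)=\frac{z_0(\xi-\bar\xi)}{(z_0-\xi)(z_0-\bar\xi)}\big(1-\lambda(\xi,\bar\xi)\big),
\]
and on $\cX'$ this has modulus at most $e_{\max}/(\delta\sin\theta)$. There $f(\xi)$ is holomorphic and $f(\bar\xi)$ is antiholomorphic. The first Fourier coefficient of their difference on the circle of radius $t\delta$ around $\xi(\zeta)$ is therefore $t\delta f'(\xi(\zeta))$. Hence
\[
  |f'(\xi(\zeta))|\le\frac{e_{\max}}{t\delta^2\sin\theta},\qquad\zeta\in E_{\gamma'} .
\]

The function $f'(\xi(\zeta))$ is the sum of a polynomial of degree less than $n$ and the term $\bar z_0(1-t)^{-2}(\zeta-\zeta_0)^{-2}$, where $\zeta_0=1+t\delta/(1-t)$. Let $\zeta_1=1-2\gamma'$. The disk of radius $\gamma'$ around $\zeta_1$ lies in $E_{\gamma'}$, and $|\zeta_0-\zeta_1|\le3\gamma'\le6\delta$. So $|\zeta-\zeta_0|\le4|\zeta-\zeta_1|$ on $\partial E_{\gamma'}$. The function
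\[
  f'(\xi(\zeta))\Big(\frac{\zeta-\zeta_0}{\zeta-\zeta_1}\Big)^2\Phi(\zeta)^{-n}
\]
is holomorphic outside $E_{\gamma'}$, including at $\zeta_0$ and at infinity. The maximum principle, applied at $\zeta_0$, gives
\[
  \frac{\Phi(\zeta_0)^{-n}}{36\delta^2}\le\frac{16\,e_{\max}}{t\delta^2\sin\theta}.
\]
By (\ref{eq:cayley_param}), the parameter $\tau$ of $\zeta_0$ satisfies $\cot\tau\to t'$ as $\delta\to0$. Then (\ref{eq:logPsi}) shows that $\delta^{-1}\log\Phi(\zeta_0)\to(1+4t)g(t')<c$. The lemma follows with $c_0=t\sin\theta/576$.
\end{proof}

When $\delta n$ is bounded, we cannot afford to lose a factor $c_0$ in each iteration. In this range we compare $\lambda(\xi,\bar\xi)$ with the analytic function $\lambda(\xi,1/\xi)$.

\begin{lemma}\label{lem:short}
Let $c>c_*$ and $B>0$. There is $\delta_0>0$, depending only on $\theta$, $c$ and $B$, such that
\begin{equation}\label{eq:minimax}
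  \max_{\xi\in\cX}|p(\lambda(\xi,\bar\xi))|\ge e^{-c\delta nm}
\end{equation}
whenever $\delta\le\delta_0$, $\delta n\le B$, $\chi_1\ge\dots\ge\chi_n\ge0$, $m\ge1$ and $p\in\mathcal P_m$.
\end{lemma}

\begin{proof}
Suppose that (\ref{eq:minimax}) fails along a sequence of data $(\delta,n,\chi,m,p)$ with $\delta\to0$ and $\delta n\le B$. We omit the index of the sequence. Note that $W(1)>0$, since otherwise $\lambda=0$ and (\ref{eq:minimax}) holds. Write $\xi=z_0e^{\delta s}$ and define
\[
  \lambda^0(s)=\lambda(\xi,1/\xi),\qquad\lambda^1(s)=\lambda(\xi,\bar\xi),\qquad
  V(s)=\max\Big(0,\ c+\frac{\log|p(\lambda^0(s))|}{\delta nm}\Big).
\]
The function $V$ is continuous and subharmonic on $\CC$, and $V(0)=c$. It vanishes wherever $\lambda^0(s)$ belongs to $\Lambda=\{\lambda(\xi,\bar\xi):\xi\in\cX\}$.

\emph{Step 1: $V(s)\le C_1+|\Re s|$ for small $\delta$, with an absolute constant $C_1$.}
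Let $V_{\max}$ be the maximum of the periodic function $V$ on $i\RR$. The Laurent polynomial $p(\lambda(\xi,1/\xi))$ has exponents in $[-nm,nm]$, so $V(s)\le V_{\max}+|\Re s|$. It is also invariant under $\xi\mapsto1/\xi$. On the unit circle $1/\xi=\bar\xi$, and $e^{ix}\in\cX$ if and only if $|\cos x-\cos\theta|\ge\delta\sin\theta$. For small $\delta$ this includes all $x\in[0,\pi]$ with $|x-\theta|\ge2\delta$. Hence $V=0$ on the segments $\pm i[2,3]$, and $V_{\max}$ is attained on $i(-2,2)$.

Consider the disk $|s|<3$, slit along these two segments. The harmonic measure of the circle in this domain is less than $1$ and tends to $0$ at $\pm2i$. On $i(-2,2)$ it is therefore at most an absolute constant $\varkappa<1$. Thus $V_{\max}\le\varkappa(V_{\max}+3)$, and we can take $C_1=3\varkappa/(1-\varkappa)$.

\emph{Step 2: along a subsequence, $V$ eventually vanishes on each compact subset of $\Omega=\{\Re s<0,\ |s|>1\}$.}
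Put $\chi_{n+1}=0$ and $w_j=\chi_j-\chi_{j+1}\ge0$. Then
\[
  W(\zeta)=\frac{\zeta}{1-\zeta}\sum_{j=1}^nw_j(1-\zeta^j),\qquad W(1)=\sum_{j=1}^njw_j .
\]
Since $z_0^{-2}\ne1$ and $\delta n\le B$, we have $W'=O(W(1))$ within distance $O(\delta)$ of $z_0^{-2}$. Both $\bar\xi/z_0$ and $1/(\xi z_0)$ lie within such a distance when $s$ is bounded. So (\ref{eq:lambda}) gives, locally uniformly in $s$,
\begin{equation}\label{eq:limit}
  \frac{\lambda^\iota(s)}{\delta W(1)}=-s\psi(s)+O(\delta)\quad(\iota=0,1),\qquad
  \psi(s)=\frac{W(e^{\delta s})-W(z_0^{-2})}{W(1)} .
\end{equation}
The entire functions $\psi$ satisfy $|\psi(s)|\le1+e^{B|s|}$ and
\[
  \Re\psi(0)=\frac2{W(1)}\sum_{j=1}^nw_j\sum_{l=1}^j\sin^2(l\theta)
  \ge\inf_{j\ge1}\frac2j\sum_{l=1}^j\sin^2(l\theta)>0 .
\]
The infimum is positive because its terms are positive and tend to $1$. By Montel's theorem we can pass to a subsequence along which the left-hand side of (\ref{eq:limit}) converges locally uniformly to a nonconstant entire function $\lambda_\infty$, the same for $\iota=0$ and $\iota=1$.

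Let $s_0\in\Omega$. Choose a closed disk $\cD\subset\Omega$ centered at $s_0$ such that $\lambda_\infty\ne\lambda_\infty(s_0)$ on $\partial\cD$. The curve $\lambda_\infty(\partial\cD)$ has positive winding number around $\lambda_\infty(s_0)$. Hence there is a neighborhood of $s_0$ such that eventually, for all $s$ in it, $\lambda^1(\partial\cD)$ has positive winding number around $\lambda^0(s)$. As $\lambda^1$ is continuous, this implies $\lambda^0(s)\in\lambda^1(\cD)$. On $\cD$ we have $|\xi|<1$ and $|\xi-z_0|\,|\xi-\bar z_0|=2\delta|s|\sin\theta\,(1+O(\delta))$. So eventually $\lambda^1(\cD)\subset\Lambda$, and $V=0$ on this neighborhood of $s_0$. A finite covering completes the step.

\emph{Step 3: conclusion.}
Fix $\epsilon\in(0,1)$. The domain $\cG-\epsilon$ contains $0$, and its boundary in $\CC$ lies in $\Omega$. On this domain $\Re s>-2$. By Step~1 and (\ref{eq:g}), the subharmonic function $V(s)-\Re g(s+\epsilon)$ is bounded above there by a constant $C_2>0$ that is the same along the sequence. Let $\rho>0$. By Step~2, this function is eventually at most $0$ on the part of the boundary where $|s|\le\rho$. The two-constants theorem \cite[section~4.3]{Ransford} then gives
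\[
  c-g(\epsilon)=V(0)-g(\epsilon)\le C_2\,\omega_\rho ,
\]
where $\omega_\rho$ is the harmonic measure at $0$ of the remaining boundary. Letting $\rho\to\infty$ and then $\epsilon\to0$, we obtain $c\le c_*$. This is a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:lower}]
Part (i) is contained in Lemma~\ref{lem:long}. For part (ii), choose $c_*<c_1<c_2<c$. We claim that for small $\delta$, (\ref{eq:minimax}) holds with $c_2$ in place of $c$ and without a restriction on $\delta n$.

Apply Lemma~\ref{lem:long} with $c_1$. Call its constant $c_0'<1$, and let $B=\log(4/c_0')/(c_2-c_1)$. For $\delta n\le B$ the claim is Lemma~\ref{lem:short}. Let $\delta n>B$, and consider the compact connected set $\Lambda'=\{\lambda(\xi,\bar\xi):\xi\in\cX'\}$. If $\Lambda'=\{0\}$ the claim is trivial. Otherwise let $\lambda_0\in\Lambda'$ have maximal modulus. Lemma~\ref{lem:long}, applied to the numbers $\chi_j/\lambda_0$, shows that $\Lambda'$ has diameter at least $c_0'e^{-c_1\delta n}|\lambda_0|$. The logarithmic capacity of a compact connected set is at least a quarter of its diameter \cite[section~5.3]{Ransford}. Let $\mu_{\rm eq}$ be the equilibrium measure of $\Lambda'$. The Green function of $\Lambda'$ with pole at infinity then satisfies
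\[
  g_{\Lambda'}(0)=\int\log|z|\,d\mu_{\rm eq}(z)-\log\capac\Lambda'
  \le c_1\delta n+\log(4/c_0')\le c_2\delta n .
\]
The Bernstein--Walsh inequality $|p(0)|\le e^{mg_{\Lambda'}(0)}\max_{\Lambda'}|p|$ \cite[section~5.5]{Ransford} proves the claim.

The functions $p(\lambda(\xi,\bar\xi))$ with $\deg p\le m$ form a finite-dimensional space of continuous functions on $\cX$, and $\cX\setminus\{-1\}$ is dense in $\cX$ for small $\delta$. So there are finitely many points $\xi_1,\dots,\xi_N\in\cX\setminus\{-1\}$ on which each of these functions attains at least $e^{-(c-c_2)\delta nm}$ times its maximum modulus. Let $H=\diag(H(\xi_1),\dots,H(\xi_N))\in\cH_\sigma$. Then $SH=HS$ is diagonal, and $\|p(SH)\|\ge e^{-c\delta nm}$ for all $p\in\mathcal P_m$. For a normal matrix $A$ one has
\[
  \max_{\|x\|=1}\ \min_{p\in\mathcal P_m}\|p(A)x\|=\min_{p\in\mathcal P_m}\|p(A)\| ,
\]
see \cite{GG,Joubert}. Taking $A=SH$ provides the vector $x$.
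\end{proof}

\subsection{Discussion}

Theorems~\ref{th:upper} and~\ref{th:lower} determine the cost of the complete solver to leading order. Let $\cN(\sigma,\varepsilon)$ be the smallest product $nm$ for which there is an admissible window with the following property. For all $H\in\cH_\sigma$ and all $F$, $m$ iterations of right-preconditioned GMRES with initial guess $0$ give a residual of norm at most $\varepsilon\|F\|$.

\begin{corollary}\label{cor:cost}
For fixed $\theta$,
\[
  \cN(\sigma,\varepsilon)=\Big(\frac{3\sqrt3}2+o(1)\Big)\frac1\delta\log\frac1\varepsilon
  \qquad\text{as }(\delta,\varepsilon)\to(0,0).
\]
\end{corollary}

\begin{proof}
By Theorem~\ref{th:upper} we can take $m=1$ and $n=\lceil(c_*\gamma)^{-1}\log(1400/(\varepsilon\sin\theta))\rceil$. This exceeds $7/\sin\theta$ by (\ref{eq:gamma}), and $\gamma/\delta\to1$. Conversely, let $c>c_*$. Theorem~\ref{th:lower}(ii) with $F=x$ gives $\cN\ge(c\delta)^{-1}\log(1/\varepsilon)$ for $\delta\le\delta_0$.
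\end{proof}

If $\Im H=0$, then $1/\|H^{-1}\|$ is the gap of \cite{Stolk}. For a piecewise smooth window that equals $1$ near $0$ and whose $r$-th derivative is the first to jump, the exponents in \cite[Theorem~5]{Stolk} are at most $r-1$. Theorem~\ref{th:fixed} gives at least this order for all damped matrices as well. For $r\ge2$ it shows that $n=O(1/\delta)$ steps suffice for $\|I-SH\|\le\frac12$. GMRES then at least halves the residual in each iteration, for any restart length.

Damping does make the worst case slower. Take $\Im H=0$, $a=b$, $n=1$ and $\chi_1=1$. Then $S$ is a multiple of the identity, and the classical Chebyshev bound for the residual is $2\big(\frac{1-\delta}{1+\delta}\big)^{\lfloor m/2\rfloor}$ \cite[section~3.1]{Greenbaum}. Its exponent per step is asymptotic to $\delta$. By Theorem~\ref{th:lower}, only $c_*\delta$ can be guaranteed once damping is allowed.

\section{Concluding remarks}\label{sec:conclusion}

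We have shown that, under the stability conditions, a lower bound for the smallest singular value of $H$ controls the convergence of the time-domain preconditioner, with or without damping. In the limit of small $\delta$ and $\varepsilon$, one run with a Faber window attains the worst-case cost of the best preconditioned GMRES iteration.

Three limitations should be kept in mind. The Faber window requires a value of $\sigma$, whereas GMRES with a fixed window does not. The lower bounds are attained by diagonal matrices, so for a particular discretization GMRES may be much faster, for example when there are only a few resonant modes. They also concern polynomial acceleration of one fixed preconditioner, and do not cover methods that change the window between iterations or that apply $H^*$. We have not tried to optimize the constant $1400$, and a numerical comparison of windows remains to be made.

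\appendix

\section{Coefficients of the Faber polynomials}

Here we prove the estimate that was used in Lemma~\ref{lem:Q}. Following Stahl \cite{Stahl,Eremenko}, we move the contour in Cauchy's formula onto curves where the phase of $\Phi^\nu\zeta^{-j}$ vanishes, and integrate by parts there. In our case these curves need not close up. We complete them along two lines on which $|\zeta|=1$ and the analytic continuation of $\Phi$ has modulus less than $1$.

\begin{proposition}\label{prop:coefficients}
For $0<\gamma\le\frac12$ and $\nu\ge1$, the coefficients of $\cF_\nu$ satisfy
\[
  \sum_{j=0}^\nu\max(-\varphi_j-\gamma,0)\le4 .
\]
\end{proposition}

\begin{proof}
We have $\varphi_\nu>0$, and $|\varphi_0|=|\cF_\nu(0)|\le3$ by (\ref{eq:faber}). It suffices to show that the terms with $0<j<\nu$ sum to at most $1$. Fix such a $j$.

\emph{The contour.}
We regard $\zeta$ and $\Psi$ in (\ref{eq:param}) as meromorphic functions of $\tau\in\CC$. The form $\alpha=\Psi^\nu\zeta^{-j-1}d\zeta$ is real on the real axis. Its residue at $\tau=\beta$ is the residue of $\Phi^\nu\zeta^{-j-1}d\zeta$ at $\zeta=\infty$, which is $-\varphi_j$. It is regular at $\tau=-\beta$, because $j<\nu$. Its only other pole with $-\pi/2\le\Re\tau\le\pi$ is $\pi-\beta$.

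By (\ref{eq:cayley_param}), $\zeta$ and $\Psi$ have positive imaginary parts for $\Im\tau<0$. There we use principal logarithms and define real functions $t,\rho,q$ by
\[
  t=\arg\zeta\in(0,\pi),\qquad\rho+iq=\nu\log\Psi-j\log\zeta .
\]
They extend analytically to the real axis, away from the zeros and poles of $\zeta$ and $\Psi$. We have $q=(\nu-j)\pi$ on $(-\beta,\beta)$ and $q=-j\pi$ on $(\pi-\beta,\pi]$. On $[-\pi/2,-\beta)$ and $(\beta,\pi-\beta)$ we have $q=t=0$.

At each of the points $\pm\beta$ and $\pi-\beta$ the function $\zeta$ has a simple zero or pole, so $t/|\Im\tau|\to\infty$ there. Near $\pm\beta$ the quotient $\Psi/\zeta$ is holomorphic and positive on the real axis, so $q=(\nu-j)t+O(|\Im\tau|)$. Near $\pi-\beta$ the same holds for $\Psi$, so $q=-jt+O(|\Im\tau|)$. In the lower half-plane we therefore have $q>0$ near $[-\beta,\beta]$ and $q<0$ near $[\pi-\beta,\pi]$.

For small $\epsilon>0$ and large $Y$, let
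\[
  \cD=\{\tau:\ -\tfrac\pi2<\Re\tau<\pi,\ -Y<\Im\tau<0,\ |\tau\pm\beta|>\epsilon,\ q(\tau)>0\}.
\]
Since $q$ is harmonic and nonconstant near $\overline\cD$, the boundary of $\cD$ consists of finitely many analytic arcs. We orient it with $\cD$ on the left and split it into three parts. The part $\Gamma_0$ runs from $\beta+\epsilon$ to $-\beta-\epsilon$ along the real axis, with clockwise half circles below $\pm\beta$. The part $\Gamma_1$ lies on the left, bottom and right sides of the rectangle, and $q\ge0$ on it. On the remaining part $\Gamma_2$ we have $q=0$.

The real form
\[
  \alpha'=d(te^\rho)-\Im\alpha
  =t\,de^\rho+e^\rho(1-\cos q)\,dt-e^\rho\sin q\;d\log|\zeta|
\]
is closed, so its integral over $\partial\cD$ vanishes. At both ends of $\Gamma_0$ we have $t=0$. The Laurent coefficients of $\alpha$ at $\pm\beta$ are real, so only the residue at $\beta$ contributes to $\Im\int_{\Gamma_0}\alpha$. Thus $\int_{\Gamma_0}\alpha'=-\pi\varphi_j$. On $\Gamma_2$ we have $\alpha'=t\,de^\rho$. The derivative of $q$ along the left normal is nonnegative there, so $\rho$ is nondecreasing along $\Gamma_2$ by the Cauchy--Riemann equations. Hence $\int_{\Gamma_2}\alpha'\ge0$, and
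\begin{equation}\label{eq:stahl}
  \pi\varphi_j\ge\int_{\Gamma_1}\alpha' .
\end{equation}

\emph{The sides of the rectangle.}
As $\Im\tau\to-\infty$, the functions $\log\zeta$ and $\log\Psi$ tend uniformly to constants, and their derivatives tend to $0$. The contribution of the bottom side therefore vanishes as $Y\to\infty$.

Let $y=-\Im\tau$. By (\ref{eq:cayley_param}) we have $|\zeta|=1$ on both vertical sides, with
\[
  \tan\tfrac t2=\tan\beta\,\tanh y\quad\text{on the left},\qquad
  \tan\tfrac t2=\tan\beta\,\coth y\quad\text{on the right}.
\]
The left side is traversed with $y$ increasing and the right side with $y$ decreasing. So $dt\ge0$ on both, and $\alpha'\ge t\,d|\Psi|^\nu$ there. The function $\Psi$ has period $3\pi/2$, so it takes the same values on the two sides. By (\ref{eq:logPsi}) these are given by
\[
  \log\Psi=\frac23\int_{-\beta}^\beta\frac{\sin X+i\sinh(4y/3)}{\cosh(4y/3)-\cos X}\,dx,\qquad X=\tfrac43(\pi+x).
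\]
Since $\beta\le\frac14$, we have $X\in(\frac{7\pi}6,\frac{3\pi}2)$, so $\sin X\le-\frac12$ and $\cos X\le0$. It follows that $|\Psi|<1$, that $|\Psi|$ increases with $y$, and that
\begin{equation}\label{eq:sides}
  \arg\Psi\le\tfrac23\gamma,\qquad
  \log|\Psi|\le-\frac{\gamma}{3(1+\cosh\frac23)}\le-\frac\gamma7\quad\text{for }y\le\tfrac12 ,
\end{equation}
where the first bound holds for all $y>0$. In particular the left side contributes a nonnegative amount to (\ref{eq:stahl}).

On the right side, $q\ge0$ implies $jt\le\frac23\gamma\nu$. We regard $d|\Psi|^\nu$ as a positive measure in $y\in(0,\infty)$, of mass at most $1$. Letting $Y\to\infty$ in (\ref{eq:stahl}) gives
\[
  \varphi_j\ge-\frac1\pi\int_{\{y\,:\,jt(y)\le2\gamma\nu/3\}}t(y)\,d|\Psi|^\nu,\qquad
  t(y)=2\arctan(\tan\beta\coth y).
\]

\emph{Summation.}
For $y\ge\frac12$, concavity of $\arctan$ gives $t(y)\le\gamma\coth\frac12\le\pi\gamma$. This range therefore contributes at least $-\gamma$ to the last bound. For each $y$, at most $2\gamma\nu/(3t(y))$ integers $j\ge1$ satisfy $jt(y)\le\frac23\gamma\nu$. With (\ref{eq:sides}) we conclude that
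\[
  \sum_{j=1}^{\nu-1}\max(-\varphi_j-\gamma,0)
  \le\frac{2\gamma\nu}{3\pi}\int_{\{y\le1/2\}}d|\Psi|^\nu
  \le\frac{2\gamma\nu}{3\pi}\,e^{-\gamma\nu/7}\le\frac{14}{3\pi e}<1 .\qedhere
\]
\end{proof}

\end{document}
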